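\documentclass[10pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.2cm,right=3.2cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{ds}{Theorem (Darmois--Skitovich)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}

\title{Unique Factorization of Random Variables\\ with a Joint Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  A factorization of a pair of random variables $(X,Y)$ is an
  invertible recoding of $X$ as $(X_1,X_2,\dots)$ and of $Y$ as
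  $(Y_1,Y_2,\dots)$ such that the pairs $(X_n,Y_n)$ are independent.
  Let $X$ and $Y$ take values in any measurable spaces and have a
  joint density w.r.t.\ a product measure, which is the condition for
  Bayes' formula.  Assume that they have no nonconstant function in
  common and that each is a minimal sufficient statistic for the
  other.  We prove that
  \begin{enumerate}
    \item $(X,Y)$ factorizes into at most countably many prime pairs,
    \item the prime factors that are not bivariate normal are unique,
    \item the bivariate normal factors are unique up to orthogonal
      transformations of those with equal correlation.
  \end{enumerate}
  The recodings are only measurable, and no smoothness, positivity or
  moment condition is imposed.  The main step is a nonlinear
  Darmois--Skitovich theorem: two factorizations into two pairs have a
  common refinement outside a Gaussian factor.  Both this theorem and
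  statement~1 become false if the joint density assumption is dropped.
  We deduce a necessary and sufficient condition for recovering real
  sources with positive $C^1$ densities from two measurable, injective
  mixtures (again assuming minimal sufficiency), and we extend
  statements 1 and 2 to finitely many variables.
  \bigskip

  \noindent
  \textbf{AMS subject classifications:} 60A10; 62E10; 62H25.
\end{abstract}

\section{Preliminaries}

We work on a probability space $(\Omega,\mathcal{F},\Pr)$ and identify
$\sigma$-algebras that agree up to null sets.  A \emph{pair}
$F=(X,Y)$ of random variables, with values in any measurable spaces,
is identified with the $\sigma$-algebras $\cX,\cY\subset\mathcal{F}$
that they generate, and we write $\cZ:=\cX\vee\cY$.  Thus, invertible
recodings of $X$ and of $Y$ do not change the pair.  Inclusions and
intersections of pairs are taken coordinatewise, and a pair is
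\emph{trivial} if both $\sigma$-algebras are.  The functions of mean
zero in the real space $L^2(\cX)$ form $L^2_0(\cX)$.

The pair \emph{has a joint density} if $P_{X,Y}\ll P_X\times P_Y$.
\citet[Theorems 1 and 2]{kujala2011} showed that this is equivalent to
having a density w.r.t.\ some product measure, that it is inherited by
functions of $X$ and $Y$, and that it is the exact condition under
which Bayes' formula turns a conditional density of $Y$ given $X$ into
a posterior distribution.  We regard the density as an
$\cX\otimes\cY$-measurable function $t\ge0$ on $\Omega\times\Omega$
satisfying
\[
\Pr(A\cap B)=\int_{A\times B}t\,d(\Pr\times\Pr),
\qquad A\in\cX,\ B\in\cY.
\]

For any pair, define $T:L^2(\cY)\to L^2(\cX)$ by $Tg:=\E[g\mid\cX]$
and let $R:=TT^*$.  The norm $\rho$ of $T$ on $L^2_0(\cY)$ is the
\emph{maximal correlation}.

\begin{definition}
  A pair is \emph{connected} if $\cX\cap\cY$ is trivial.  It is
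  \emph{reduced} if the range of $T$ generates $\cX$ and the range of
  $T^*$ generates $\cY$.
\end{definition}

A pair is connected whenever $t>0$ or $\rho<1$.  The range of $T$
generates the smallest sub-$\sigma$-algebra of $\cX$ given which $X$
and $Y$ are independent, that is, the minimal sufficient statistic.
Replacing both variables by these statistics makes any pair reduced
and discards only what is irrelevant for inference about one variable
from the other.

\begin{definition}
  A \emph{factorization} $F=\bigotimes_nF_n$ is a finite or countable
  family of pairs $F_n=(\cX_n,\cY_n)$ such that $\cX=\bigvee_n\cX_n$,
  $\cY=\bigvee_n\cY_n$, and the $\sigma$-algebras
  $\cZ_n:=\cX_n\vee\cY_n$ are independent.  Its members are
  \emph{factors} of $F$.  A factorization $F=F_1\otimes F_2$ is a
  \emph{splitting}, and $F_2$ is a \emph{complement} of $F_1$.  A
  nontrivial pair is \emph{prime} if each of its splittings has a
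  trivial member.
\end{definition}

For a splitting, multiplication of functions identifies $L^2(\cX)$
with $L^2(\cX_1)\otimes L^2(\cX_2)$, and likewise for $\cY$ and $\cZ$.
Testing on products gives
\begin{equation}\label{eq:tensor}
  T=T_1\otimes T_2,\qquad \rho=\max(\rho_1,\rho_2),\qquad t=t_1t_2,
\end{equation}
the last whenever the densities exist; the middle identity is due to
\citet{witsenhausen1975}.  Also,
\begin{equation}\label{eq:meet}
  (\cS_1\vee\cS_2)\cap\cX_k=\cS_k
  \qquad\text{if }\cS_1\subset\cX_1,\ \cS_2\subset\cX_2.
\end{equation}
It follows that $F$ is reduced if and only if $F_1$ and $F_2$ are.
The same holds for having a joint density.  It holds for being
connected as well, because $R^n$ converges strongly to the projection
onto $L^2(\cX\cap\cY)$.

A \emph{Gaussian space} is a closed linear space of centered normal
variables.  A pair is \emph{Gaussian} if $\cX$ and $\cY$ are generated
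by two closed subspaces of one Gaussian space.  It is \emph{normal
with correlation $r$} if they are generated by standard normal
variables $\xi$ and $\eta$ that are jointly normal with correlation
$r\in\left]0,1\right[$.  We shall use the following classical result
\citep{darmois1953,skitovich1953}.

\begin{ds}
  Let $g_1$ and $g_2$ be independent real random variables.  If
  $a_1g_1+a_2g_2$ and $b_1g_1+b_2g_2$ are independent and all four
  coefficients are nonzero, then $g_1$ and $g_2$ are normal or
  constant.
\end{ds}

\section{Factorization of estimation problems}

If $X$ is a parameter and $Y$ an observation, then a factorization is
a choice of coordinates in which the prior, the likelihood and the
posterior are all products.  The estimation problem then falls apart
into unrelated smaller problems.  Our main result shows that the
assumption behind Bayes' formula also governs such decompositions.

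\begin{theorem}\label{main}
  Let $F$ be a reduced and connected pair with a joint density.
  \begin{enumerate}
    \item $F$ has a factorization into primes (the empty one if $F$ is
      trivial), and every factorization of $F$ is obtained by grouping
      the members of such a prime factorization.
    \item Every prime factor of $F$ that is not normal is a member of
      every prime factorization of $F$.
    \item For each $r\in\left]0,1\right[$, any two prime
      factorizations have the same finite number of normal members
      with correlation $r$.  If the generating variables of these
      members are collected into vectors $(\xi,\eta)$ and
      $(\xi',\eta')$, then $\xi'=O\xi$ and $\eta'=O\eta$ for an
      orthogonal matrix $O$.
  \end{enumerate}
\end{theorem}

Every orthogonal matrix in statement~3 does produce a prime
factorization.  Hence the prime factorization is unique up to order
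exactly when no two normal members have the same correlation.

Statement~2 determines the factors themselves, as $\sigma$-algebras.
In particular, the multiplicity of each isomorphism type of prime is
well defined.  It is finite, since by the law of large numbers
infinitely many independent copies of a dependent pair have no joint
density.  Thus, among the pairs of Theorem~\ref{main}, an isomorphism
$F\otimes H\cong F'\otimes H$ implies $F\cong F'$.

Unique factorization theorems are known for the direct product of
finite connected nonbipartite graphs \citep{mckenzie1971} and for the
$\ell^1$ product of metric measure spaces \citep{evans2017}.  For
independence, the closest results concern \emph{linear} decompositions
of a single random vector in $\mathbb{R}^n$, which are unique outside
a Gaussian part \citep{comon1994,gutch2012,courtade2024}.  Nonlinear
decompositions of a single vector are far from unique
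\citep{hyvarinen1999}.  In our terms this is the case $X=Y$, which
connectedness excludes.  It must be excluded even for finite variables:

\begin{example}
  Let $X=Y$ take the values $k=0,\dots,5$ with probabilities
  proportional to $2^k$.  Dividing $k$ by $3$ with remainder gives
  prime factors with probabilities proportional to $(1,8)$ and
  $(1,2,4)$.  Dividing by $2$ gives $(1,4,16)$ and $(1,2)$.  No two of
  these four primes are isomorphic.  (The underlying polynomial
  identity was used for ordered sets by \citealp{nakayama1950}.)
\end{example}

\subsection{A nonlinear Darmois--Skitovich theorem}

Uniqueness will follow from a comparison of two splittings.  This part
also holds for some pairs without a joint density.

\begin{theorem}\label{refine}
  Let $F$ be a reduced pair, and suppose that either
  \begin{enumerate}
    \item[(a)] its maximal correlation is less than $1$, or
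    \item[(b)] it is connected and has a joint density.
  \end{enumerate}
  Let $F=F_1\otimes F_2=F_3\otimes F_4$ and $F_{ij}:=F_i\cap F_j$.
  Then there are Gaussian pairs $G_1,\dots,G_4$ such that
  $G_1\otimes G_2=G_3\otimes G_4$ and
  \begin{align*}
    F_1&=F_{13}\otimes F_{14}\otimes G_1,&
    F_3&=F_{13}\otimes F_{23}\otimes G_3,\\
    F_2&=F_{23}\otimes F_{24}\otimes G_2,&
    F_4&=F_{14}\otimes F_{24}\otimes G_4.
  \end{align*}
  If $G_1$ is trivial, then so are $G_2$, $G_3$ and $G_4$.
\end{theorem}

Case (b) allows maximal correlation $1$, infinite mutual information
and densities with zeros.  The next example shows that the joint
density cannot be omitted from it.

\begin{example}
  Let $\Sigma$ be the dyadic solenoid, the compact abelian group whose
  characters $\chi_q$ are indexed by $q\in\mathbb{Z}[1/2]$.  Define
  $\iota:\mathbb{R}\to\Sigma$ by $\chi_q(\iota(s))=e^{\ii qs}$.  Take
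  independent variables $X_1,X_2,N_1,N_2$, with $X_k$ uniform on
  $\Sigma$ and $N_k$ standard normal, and put $Y_k:=X_k+\iota(N_k)$.
  As $(u,v)\mapsto(u+v,u-v)$ is an automorphism of $\Sigma^2$, the pair
  $F:=(X_1,Y_1)\otimes(X_2,Y_2)$ has a second splitting
  \[
  F=(X_1+X_2,\,Y_1+Y_2)\otimes(X_1-X_2,\,Y_1-Y_2).
  \]
  The operators $TT^*$ and $T^*T$ are diagonal in the characters, with
  eigenvalues $\exp(-q_1^2-q_2^2)$, so $F$ is reduced and connected.
  The variables $X_1,X_2,X_1\pm X_2$ are pairwise independent, as are
  their counterparts for $Y$, so all $F_{ij}$ are trivial.

  If the conclusion of Theorem~\ref{refine} held, then $F$ would be
  Gaussian.  The Gaussian space generating $\cX$ would be invariant
  under $R$ and would therefore contain an eigenfunction.  But
  $a^2+b^2$ is divisible by $4$ only if both integers $a,b$ are even,
  so $q_1^2+q_2^2$ takes each value finitely often.  Hence all
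  eigenfunctions are bounded, and none is normal.
\end{example}

Without a joint density, there may also be no prime factor at all,
even in case (a).

\begin{example}
  Let $X$ and $W$ be independent Brownian motions on $[0,1]$, and let
  $Y_0=0$ and $dY_s=(s/2)\,dX_s+(1-s^2/4)^{1/2}\,dW_s$.  On the $k$th
  Wiener chaos, $R$ is multiplication by $\prod_{j\le k}(s_j/2)^2$.
  Thus, the pair is reduced, $\rho=1/2$, and $R$ has no nonconstant
  eigenfunction.  A prime factor cannot be Gaussian, since by
  Lemma~\ref{gaussprime} below it would supply such an eigenfunction.
  Now split the pair into the increments before and after time $1/2$.
  By Theorem~\ref{refine}, a prime factor is a factor of one of the
  halves.  On repeating this, it is contained in the increments over
  arbitrarily short nested intervals.  It is then trivial, which is a
  contradiction.
\end{example}

\subsection{Nonlinear source separation}

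In nonlinear independent component analysis, one tries to recover
independent sources from unknown mixtures observed at several times or
through several views.  Sufficient conditions for identifiability have
been given by, e.g., \citet{hyvarinen2017}, \citet{gresele2019},
\citet{halva2021} and \citet{schell2023}.  These results assume smooth
mixing maps and impose nondegeneracy conditions on derivatives of the
logarithms of the source densities.  Theorem~\ref{main} gives an exact
condition for two noiseless mixtures and allows measurable maps.

\begin{corollary}\label{ica}
  Let $(S_k,S_k')$, $k=1,\dots,d$, be independent reduced pairs of
  real random variables, each with a positive $C^1$ Lebesgue density
  on a product of open intervals.  Let $X=f(S_1,\dots,S_d)$ and
  $Y=g(S_1',\dots,S_d')$, where $f$ and $g$ are injective Borel maps
  into Euclidean spaces.  The following are equivalent:
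  \begin{enumerate}
    \item every factorization of $(X,Y)$ into $d$ nontrivial pairs
      consists of the pairs $(S_k,S_k')$, up to order and invertible
      recoding of each variable,
    \item no two of the pairs $(S_k,S_k')$ are normal with the same
      correlation.
  \end{enumerate}
\end{corollary}

A source pair is reduced if distinct values of either variable give
distinct conditional distributions of the other.  As always, normality
is meant up to recoding of the two variables.  Smoothness is used only
to show that each source pair is prime.  For discrete or vector-valued
sources, Theorem~\ref{main} applies directly and describes all possible
separations.

\subsection{Proofs}

The first lemma is where the joint density is used.  It changes the
measure so that $T$ becomes compact while every splitting survives.
For finite variables, the largest singular value of the square root of
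a joint distribution appears in \citet{lapidoth2019} as a measure of
dependence.  Here we use the singular functions.

\begin{lemma}\label{root}
  Let $F$ be connected and have a joint density.  There is a
  probability measure $Q$ on $\cZ$, equivalent to $\Pr$, such that
  \begin{enumerate}
    \item every splitting of $F$ under $\Pr$ is a splitting under $Q$,
    \item the operator $T^Q$ of $F$ under $Q$ is Hilbert--Schmidt, and
      $\rho^Q<1$,
    \item if the range of $T$ generates $\cX$, then so does the range
      of $T^Q$, and likewise for the adjoints and $\cY$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $K:L^2(\cY)\to L^2(\cX)$ be the integral operator with kernel
  $\sqrt t$.  Its Hilbert--Schmidt norm is $1$, so there are unit
  vectors $\phi,\psi$ with $\langle\phi,K\psi\rangle=\|K\|=:\kappa>0$.
  Such maximizers are exactly the unit solutions of
  \begin{equation}\label{eq:sing}
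    K\psi=\kappa\phi,\qquad K^*\phi=\kappa\psi,
  \end{equation}
  and $(|\phi|,|\psi|)$ is a maximizer whenever $(\phi,\psi)$ is.

  For a nonnegative solution of \eqref{eq:sing}, $t$ vanishes a.e.\ on
  $\{\phi=0\}\times\{\psi>0\}$ and on $\{\phi>0\}\times\{\psi=0\}$.
  Hence the events $\{\phi>0\}$ and $\{\psi>0\}$ agree almost surely.
  By connectedness, the solution is zero or strictly positive.
  Applying this to $(|\phi|-\phi,|\psi|-\psi)$ shows that every nonzero
  solution has a constant strict sign.  No two such solutions are
  orthogonal, so there is a unique nonnegative maximizer
  $(\phi,\psi)$, and it is strictly positive.

  Define
  \[
  dQ:=\kappa^{-1}\phi(x)\sqrt{t(x,y)}\,\psi(y)\,d(\Pr\times\Pr)(x,y).
  \]
  This is a probability measure equivalent to $P_{X,Y}$, so we may
  regard it as a measure on $\cZ$ equivalent to $\Pr$.  For a
  splitting, \eqref{eq:tensor} gives $K=K_1\otimes K_2$.  Norms
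  multiply, so uniqueness gives $\phi=\phi_1\phi_2$ and
  $\psi=\psi_1\psi_2$.  This proves statement~1.

  By \eqref{eq:sing}, the marginals of $Q$ have densities $\phi^2$ and
  $\psi^2$.  The density of $Q$ w.r.t.\ their product is
  $q=\sqrt t/(\kappa\phi\psi)$, and
  $\int q^2\,d(Q_X\times Q_Y)=\kappa^{-2}$.  Thus, $T^Q$ is
  Hilbert--Schmidt and $\rho^Q$ is attained.  If it were $1$, a
  nonconstant function would be measurable w.r.t.\ both $\cX$ and
  $\cY$.  This proves statement~2.

  Finally, let the range of $T^Q$ generate $\cX'$.  Then $q$ is
  $\cX'\otimes\cY$-measurable.  Since $\int t(x,y)\,d\Pr(y)=1$, the
  function
  \[
  \phi(x)^{-2}=\kappa^2\int q(x,y)^2\psi(y)^2\,d\Pr(y)
  \]
  is $\cX'$-measurable.  Therefore $t=(\kappa\phi\psi q)^2$ is
  $\cX'\otimes\cY$-measurable, and the range of $T$ lies in
  $L^2(\cX')$.  The argument for $\cY$ is the same.
\end{proof}

Now fix two splittings $F=F_1\otimes F_2=F_3\otimes F_4$.  In double
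subscripts, $i\in\{1,2\}$ and $j\in\{3,4\}$.  Put
$\cZ_{ij}:=\cZ_i\cap\cZ_j$ and define $\cX_{ij}$ and $\cY_{ij}$
similarly.  Let $\Pi_k:=\E[\,\cdot\mid\cZ_k]$, so that
$\Pi_1\Pi_2=\Pi_3\Pi_4=0$ on $L^2_0(\cZ)$.

Let $A$ be the largest closed subspace of $L^2_0(\cZ)$ that is
invariant under $\Pi_1,\dots,\Pi_4$ and on which
\[
\Pi_1+\Pi_2=\Pi_3+\Pi_4=I.
\]
This is an analogue of the first chaos of \citet{tsirelson2014} for
splittings that need not commute.  Let $M$ be the closed span of
$\Pi_1\Pi_3\Pi_2A$ and $\Pi_2\Pi_3\Pi_1A$.  Then
\begin{equation}\label{eq:A}
  A=M\oplus\bigoplus_{i,j}L^2_0(\cZ_{ij}).
\end{equation}
Indeed, each $\Pi_k$ acts on $L^2_0(\cZ_{ij})$ as $I$ or $0$, so these
spaces lie in $A$ and are orthogonal to $M$.  Conversely, on $A$ we
have
\[
\Pi_1\Pi_3-\Pi_3\Pi_1=\Pi_1\Pi_3\Pi_2-\Pi_2\Pi_3\Pi_1.
\]
If $c\in A$ is orthogonal to $M$, both terms on the right annihilate
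$c$.  Hence $\Pi_i\Pi_jc=\Pi_j\Pi_ic\in L^2_0(\cZ_{ij})$, and these
four vectors sum to $c$.  By \eqref{eq:A}, $M$ is invariant under all
$\Pi_k$.

The next lemma is a conditional form of the linear theory, proved by
the usual method of differentiating the logarithm of a characteristic
function twice (cf.\ \citealp{gutch2012}).

\begin{lemma}\label{normal}
  Let $\cD$ be $\cX$, $\cY$, or the trivial $\sigma$-algebra.  For each
  $m\in M$ there is a constant $v$ such that, for all bounded
  $c_{ij}\in L^2_0(\cZ_{ij})$,
  \begin{equation}\label{eq:cf}
    \E\bigl[e^{\ii(m+\sum c_{ij})}\bigm|\cD\bigr]
    =e^{\ii\E[m\mid\cD]-v/2}\prod_{i,j}
    \E\bigl[e^{\ii c_{ij}}\bigm|\cD\bigr].
  \end{equation}
  In particular, $M$ is a Gaussian space, and $\sigma(M)$ and the four
  $\cZ_{ij}$ are independent.
\end{lemma}

\begin{proof}
  Given $\cD$, the $\sigma$-algebras $\cZ_1$ and $\cZ_2$ are
  independent, as are $\cZ_3$ and $\cZ_4$, and hence so are the four
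  $\cZ_{ij}$.  Moreover, conditioning on $\cD$ preserves
  $\cZ_k$-measurability.

  For $f\in A$, let $\Phi(f):=\E[e^{\ii f}\mid\cD]$.  On the event
  $\{\Phi(f)\ne0\}$ define
  \[
  \langle u\rangle_f:=\frac{\E[ue^{\ii f}\mid\cD]}{\Phi(f)},\qquad
  H_f(a,b):=\langle ab\rangle_f-\langle a\rangle_f\langle b\rangle_f
  \quad(a,b\in A).
  \]
  Conditional independence gives $\Phi(f)=\Phi(\Pi_1f)\Phi(\Pi_2f)$
  and
  \[
  H_f(a,b)=H_{\Pi_1f}(\Pi_1a,\Pi_1b)+H_{\Pi_2f}(\Pi_2a,\Pi_2b),
  \]
  and the same holds with indices $3,4$.  Thus, on $\{\Phi(f)\ne0\}$,
  all $\Phi(\Pi_kf)$ are nonzero and
  \[
  H_f(\Pi_ka,b)=H_f(a,\Pi_kb)=H_{\Pi_kf}(\Pi_ka,b),\qquad k=1,\dots,4.
  \]
  Let $m=\Pi_1\Pi_3\Pi_2a$ and $b':=\Pi_3\Pi_1b$.  These rules and
  $\Pi_2\Pi_1f=0$ yield
  \[
  H_f(m,b)=H_{\Pi_1f}(m,b)=H_{\Pi_1f}(\Pi_2a,b')
  =H_0(\Pi_2a,b')=H_0(m,b).
  \]
  The last quantity equals both $H_0(\Pi_1m,\Pi_1b)$ and
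  $H_0(\Pi_2a,\Pi_2b')$.  It is therefore measurable w.r.t.\ both
  $\cZ_1$ and $\cZ_2$, and so it is constant.  For $b=c:=\sum c_{ij}$
  it vanishes, because $\Pi_2\Pi_3\Pi_1c=0$.  The same reasoning
  applies to $m=\Pi_2\Pi_3\Pi_1a$.  By linearity and continuity in
  probability, every $m\in M$ has a constant $v$ such that
  \begin{equation}\label{eq:H}
    H_f(m,m)=v,\qquad H_f(m,c)=0
    \qquad\text{on }\{\Phi(f)\ne0\},\ f\in A.
  \end{equation}

  Let $\varphi(s,u)$ be the characteristic function of a regular
  conditional distribution of $(m,c)\in\mathbb{R}^2$ given $\cD$.  It
  is almost surely $C^2$.  Apply \eqref{eq:H} to $f=sm+uc$ with
  rational $s,u$.  By continuity, almost surely
  $\partial_s^2\log\varphi=-v$ and $\partial_s\partial_u\log\varphi=0$
  near the origin, where consequently
  \[
  \varphi(s,u)=e^{\ii s\E[m\mid\cD]-vs^2/2}\,\varphi(0,u).
  \]
  Setting $u=0$ shows that $m$ has normal conditional moments, so its
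  conditional distribution is normal or degenerate.  As $c$ is
  bounded, both sides are then real analytic on $\mathbb{R}^2$, and
  the identity holds at $s=u=1$.  Conditional independence of the
  $\cZ_{ij}$ now gives \eqref{eq:cf}.  The last assertion is the case
  of trivial $\cD$.
\end{proof}

So far $A$ could be zero.  The central point is that its elements
generate the whole pair.  The proof builds on the observation that the
slowest nonconstant modes of a product of independent systems are sums
of functions of single factors, which \citet{sprekeler2014} use for
source separation.  Write $M_X:=M\cap L^2(\cX)$ and
$M_Y:=M\cap L^2(\cY)$.

\begin{lemma}\label{generate}
  Suppose that the range of $T$ generates $\cX$ and that (a) or (b) of
  Theorem~\ref{refine} holds.  Then $\cX$ is generated by $M_X$ and
  the four $\cX_{ij}$.
\end{lemma}

\begin{proof}
  \textbf{Case (a).}  Conditioning on $\cX$ or on $\cY$ commutes with
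  every $\Pi_k$, as one checks on products.  Hence it preserves $A$
  and $M$.  In particular, $M_X$ is invariant under all $\Pi_k$,
  $TM_Y\subset M_X$, $T^*M_X\subset M_Y$, and by \eqref{eq:A},
  \begin{equation}\label{eq:AX}
    A\cap L^2(\cX)=M_X\oplus\bigoplus_{i,j}L^2_0(\cX_{ij}).
  \end{equation}

  Let $\cS_X$ be generated by $M_X$ and the $\cX_{ij}$, and define
  $\cS_Y$ likewise.  The functions $e^{\ii(m+\sum c_{ij})}$ with
  $m\in M_Y$ and bounded $c_{ij}\in L^2_0(\cY_{ij})$ span a dense
  subspace of the complexification of $L^2(\cS_Y)$.  Thus,
  \eqref{eq:cf} with $\cD=\cX$ gives
  \begin{equation}\label{eq:inv}
    TL^2(\cS_Y)\subset
    L^2\Bigl(\sigma(TM_Y)\vee\bigvee_{i,j}\cX_{ij}\Bigr)
    \subset L^2(\cS_X).
  \end{equation}
  Symmetrically, $T^*L^2(\cS_X)\subset L^2(\cS_Y)$.  So $R$ preserves
  $L^2(\cS_X)$ and its orthogonal complement $N$ in $L^2(\cX)$.

  We claim that $R=0$ on $N$.  Let $\cS_k\subset\cX_k$ be generated by
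  $\Pi_kM_X$ and the two $\cX_{ij}$ that have $k$ as an index.  Then
  $\cS_X=\cS_1\vee\cS_2=\cS_3\vee\cS_4$.  By \eqref{eq:meet}, $R$
  preserves $L^2(\cS_k)$ and $N_k:=L^2(\cX_k)\ominus L^2(\cS_k)$.  We
  therefore have the invariant decomposition
  \[
  N=N_1\oplus N_2\oplus\bigl(N_1\otimes L^2_0(\cX_2)\bigr)
  \oplus\bigl(L^2_0(\cS_1)\otimes N_2\bigr).
  \]
  Suppose that the norm $\lambda$ of $R$ on $N$ is positive.  By
  \eqref{eq:tensor}, its norm on the last two summands is at most
  $\lambda\rho^2<\lambda$.  Hence the spectral subspace $V$ of $R|_N$
  for $\left]\lambda\rho^2,\lambda\right]$ is nonzero and lies in
  $N_1\oplus N_2$.  For the same reason it lies in $N_3\oplus N_4$.
  Every $\Pi_k$ preserves $N$ and commutes with $R$, so it preserves
  $V$.  Therefore $V\subset A$.  Now \eqref{eq:AX} gives
  $V\subset L^2(\cS_X)$, which contradicts $V\subset N$.

  It follows that the range of $T$ lies in $L^2(\cS_X)$.  So far we
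  have used only $\rho<1$, so by symmetry the range of $T^*$ lies in
  $L^2(\cS_Y)$.  The range of $T$ is thus $TL^2(\cS_Y)$.  By
  \eqref{eq:inv}, $\cX$ is generated by the $\cX_{ij}$ and
  $TM_Y\subset M_X$.

  \textbf{Case (b).}  Work first under the measure $Q$ of
  Lemma~\ref{root}, to which case (a) applies.  The $\cX_{ij}$ are the
  same for $Q$ and $\Pr$.  The space $TM_Y$ is orthogonal to the
  kernel of the compact operator $R$.  Hence it lies in the closed
  span of the eigenspaces of $R|_{M_X}$ with nonzero eigenvalues.
  Each of these is finite-dimensional, is invariant under the $\Pi_k$,
  and by \eqref{eq:A} contains no common eigenvector of $\Pi_1$ and
  $\Pi_3$.  By the normal form of two orthogonal projections, it is a
  sum of planes with bases $g_1,g_2$ such that
  \[
  g_3=g_1\cos\theta+g_2\sin\theta,\qquad
  g_4=-g_1\sin\theta+g_2\cos\theta,
  \]
  where $0<\theta<\pi/2$ and each $g_k$ is $\cX_k$-measurable.  These
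  planes and the $\cX_{ij}$ generate $\cX$.

  Now return to $\Pr$.  The variables $g_1,g_2$ are still independent,
  and so are $g_3,g_4$.  By the Darmois--Skitovich theorem they are
  normal, and in particular square integrable.  Subtract their means,
  which preserves the linear relations.  Their span is then contained
  in the space $A$ defined by $\Pr$, and
  \[
  \Pi_1\Pi_3\Pi_2g_2=g_1\sin\theta\cos\theta,\qquad
  \Pi_2\Pi_3\Pi_1g_1=g_2\sin\theta\cos\theta.
  \]
  So $g_1$ and $g_2$ belong to the space $M_X$ defined by $\Pr$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{refine}]
  Let $G_k$ be the pair generated by $\Pi_kM_X$ and $\Pi_kM_Y$.  By
  Lemma~\ref{normal} it is Gaussian.  Both $G_1\otimes G_2$ and
  $G_3\otimes G_4$ equal the pair $G$ generated by $M_X$ and $M_Y$.
  The pairs $F_{13},F_{14},F_{23},F_{24},G$ are independent by
  Lemma~\ref{normal}, and they generate $F$ by Lemma~\ref{generate}
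  applied to $(X,Y)$ and to $(Y,X)$.  Since $G_k\subset F_k$, the four
  displayed formulas follow from \eqref{eq:meet}.

  If $G_1$ is trivial, then $\Pi_1=0$ on the invariant spaces $M_X$
  and $M_Y$.  These are then annihilated by $\Pi_1\Pi_3\Pi_2$ and
  $\Pi_2\Pi_3\Pi_1$.  So they are orthogonal to $M$, and hence zero.
\end{proof}

\begin{lemma}\label{gaussprime}
  A reduced, connected, prime Gaussian pair is normal.
\end{lemma}

\begin{proof}
  Let $L_X$ and $L_Y$ be the generating subspaces.  The operators $T$
  and $T^*$ restrict to the orthogonal projections between them.  If
  $\dim L_X\ge2$, the spectral theorem gives a proper nonzero closed
  subspace $U\subset L_X$ invariant under $R$.  Then $U+T^*U$ is
  orthogonal to both $L_X\ominus U$ and $L_Y\ominus\overline{T^*U}$.
  Orthogonal Gaussian subspaces are independent, so this is a
  splitting with two nontrivial members.  Hence $\dim L_X\le1$, and
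  similarly $\dim L_Y\le1$.  As the pair is nontrivial and reduced,
  both dimensions are $1$ and the correlation is nonzero.
  Connectedness excludes correlation $\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
  \textbf{Statement 1.}  Fix $Q$ as in Lemma~\ref{root}.  In this
  part, factors and primes refer to $\Pr$, but the operator $T_H$ and
  the maximal correlation $\rho(H)$ of a factor $H$ are computed under
  $Q$.  Thus, $T_H$ is a restriction of $T^Q$.  Let $h(H)$ be its
  Hilbert--Schmidt norm.  By \eqref{eq:tensor},
  \[
  \rho(H\otimes H')=\max(\rho(H),\rho(H')),\qquad
  h(H\otimes H')=h(H)h(H').
  \]
  Let $W_\epsilon(H)$ be the span of the eigenfunctions of $T_HT_H^*$
  with eigenvalue at least $\epsilon^2$.  Every factor is reduced
  under $Q$.  So the spaces $W_\epsilon(H)$, $\epsilon>0$, generate
  the first $\sigma$-algebra of $H$, and a nontrivial factor has
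  $\rho(H)>0$ and $h(H)>1$.

  We first consider any sequence of factors with
  $H_{n-1}=C_n\otimes H_n$ for $n\ge1$.  Put
  $H_\infty:=\bigcap_nH_n$.  We claim that
  \begin{equation}\label{eq:limit}
    \rho(C_n)\to0\qquad\text{and}\qquad
    H_n=H_\infty\otimes\bigotimes_{k>n}C_k\quad\text{for all }n.
  \end{equation}
  The centered functions of different $C_n$ are orthogonal, so the
  first claim follows from compactness of $T^Q$.  The independence in
  the second claim is clear.  Given $\epsilon>0$, choose $l\ge n$ with
  $\rho(C_k)<\epsilon$ for all $k>l$.  By \eqref{eq:tensor},
  $W_\epsilon(H_l)=W_\epsilon(H_{l+1})=\cdots$, so this space is
  measurable w.r.t.\ the first $\sigma$-algebra of $H_\infty$.  Every
  element of $W_\epsilon(H_n)$ is a sum of products of elements of
  $W_\epsilon(H_l)$ with eigenfunctions of $C_{n+1},\dots,C_l$.  Thus,
  the first $\sigma$-algebras on the two sides of \eqref{eq:limit}
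  agree.  The second ones agree by symmetry.

  Next we show that a nontrivial factor $H_0$ has a prime factor with
  the same maximal correlation $r:=\rho(H_0)$.  Recursively choose a
  factor $H_n$ of $H_{n-1}$ with $\rho(H_n)=r$ and
  \[
  h(H_n)\le\frac1n+
  \inf\{\,h(H):H\text{ is a factor of }H_{n-1},\ \rho(H)=r\,\}.
  \]
  By \eqref{eq:limit}, $H_\infty$ is a factor of every $H_n$.  For
  large $l$, the space $W_r(H_l)$ is measurable w.r.t.\ $H_\infty$, so
  $\rho(H_\infty)=r$.  Suppose that $H_\infty=H\otimes H'$ with both
  members nontrivial and, say, $\rho(H)=r$.  Then
  \[
  h(H)<h(H_\infty)\le h(H_n)\le h(H)+1/n
  \]
  for all $n$, which is impossible.  So $H_\infty$ is prime.

  Finally, start anew from $H_0:=F$ and write
  $H_{n-1}=C_n\otimes H_n$ with $C_n$ prime and
  $\rho(C_n)=\rho(H_{n-1})$, stopping if $H_n$ becomes trivial.  If the
  process never stops, then $\rho(H_\infty)\le\rho(C_n)\to0$, so
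  $H_\infty$ is trivial and \eqref{eq:limit} gives
  $F=\bigotimes_nC_n$.  Applying this result to each member of an
  arbitrary factorization proves the assertion about grouping.

  \textbf{Statement 2.}  From now on everything is computed under
  $\Pr$.  Let $F=F_1\otimes F_2$, where $F_1$ is prime and not normal.
  By Lemma~\ref{gaussprime}, it is not Gaussian.  Let
  $F=\bigotimes_nC_n$ be a prime factorization, and apply
  Theorem~\ref{refine} with $F_3=C_n$.  Exactly one of
  $F_{13},F_{14},G_1$ is nontrivial, and it cannot be $G_1$.  Hence all
  $G_k$ are trivial.  If $F_1=F_{13}$, then $F_1$ is a factor of the
  prime $C_n$, so $F_1=C_n$.  Otherwise $C_n=F_{23}\subset F_2$.  The
  latter cannot hold for all $n$, since it would give
  $F_1\subset F_2$.

  \textbf{Statement 3.}  Complements are unique.  Indeed, if $F_1=F_3$
  in Theorem~\ref{refine}, then $F_{13}=F_1$, so $F_{14}$, $F_{23}$ and
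  all $G_k$ are trivial, and $F_2=F_{24}=F_4$.  By statement~2, the
  normal members of two prime factorizations therefore have the same
  product $G$.  Denote these members by $(\xi_n,\eta_n)$ and
  $(\xi'_n,\eta'_n)$, and their correlations by $r_n$ and $r'_n$.

  Only finitely many $r_n$ exceed any $\epsilon>0$.  Otherwise, along
  these indices, the averages of $\xi_n\eta_n$ would almost surely
  have lower limit at least $\epsilon$ under $P_{X,Y}$ and limit $0$
  under $P_X\times P_Y$, contradicting absolute continuity.

  The finite products of Hermite polynomials in the $\xi_n$ form an
  eigenbasis for the operator $R$ of $G$, with eigenvalues
  $\prod_nr_n^{2k_n}$.  Each eigenvalue occurs finitely often.  As
  $\xi'_l$ is an eigenfunction, it is a polynomial $p$ in finitely
  many $\xi_n$.  If $\deg p\ge2$, then $|p(x)|\ge\delta|x|^2$ for some
  $\delta>0$ and all large $x$ in an open cone.  This would give
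  $\E e^{a|\xi'_l|}=\infty$ for large $a$, which is false for a normal
  variable.  So $\xi'_l$ is a linear combination of the $\xi_n$, and
  comparing eigenvalues shows that only those with $r_n=r'_l$ occur.

  By symmetry, the $\xi_n$ with $r_n=r$ and the $\xi'_l$ with $r'_l=r$
  are orthonormal bases of the same finite-dimensional space.  Thus,
  $\xi'=O\xi$, and $\eta'=r^{-1}\E[\xi'\mid\cY]=O\eta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{ica}]
  We first show that a source pair $(S,S')$ is prime.  Suppose that it
  has a splitting $(U_1,V_1)\otimes(U_2,V_2)$ with nontrivial members.
  We may take these four variables to be real, with
  $S'=\gamma(V_1,V_2)$ for a Borel function $\gamma$.  Writing densities
  as functions of the values, \eqref{eq:tensor} gives
  \[
  t(S,\gamma(v_1,v_2))=t_1(U_1,v_1)\,t_2(U_2,v_2)\quad\text{a.s.}
  \]
  for almost all $(v_1,v_2)$.  The first factor is reduced and
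  nontrivial, so $U_1$ and $V_1$ are dependent.  Hence
  $t_1(U_1,v_1)/t_1(U_1,v_1')$ is nonconstant for a set of
  $(v_1,v_1')$ of positive measure.  For a typical such choice and a
  typical $v_2$, this ratio equals $u_1(S)$, where $u_1$ is a constant
  multiple of
  \[
  s\mapsto p(s,\gamma(v_1,v_2))/p(s,\gamma(v_1',v_2))
  \]
  and $p$ is the Lebesgue density of the source pair.  Thus, $u_1$ is
  a nonconstant $C^1$ function and $u_1(S)$ is a function of $U_1$.
  Construct $u_2$ from the second factor in the same way.

  Each $u_k$ has a nonzero derivative on some interval, so the
  distribution of $u_k(S)$ has a nonzero absolutely continuous part.
  By independence, the distribution of $(u_1(S),u_2(S))$ has a nonzero
  absolutely continuous part in the plane.  But it is carried by a
  $C^1$ curve, which has zero area.  So $(S,S')$ is prime.

  Injective Borel maps have Borel inverses on their images, so the
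  sources form a prime factorization of $(X,Y)$.  This pair is reduced
  and has a positive joint density, so Theorem~\ref{main} applies.
  Under condition~2, the prime factorization is unique.  Grouping its
  $d$ members into $d$ nontrivial factors leaves each member alone,
  which gives condition~1.  If condition~2 fails, rotating two normal
  sources with equal correlation by $\pi/4$ gives a different
  factorization.
\end{proof}

\subsection{Generalization}

The results extend to a family $F=(X_1,\dots,X_d)$, such as a signal
observed at $d$ times.  A factorization now decomposes each of the $d$
$\sigma$-algebras, and the resulting families are required to be
independent.  Factors, primes and Gaussian families are defined as
before.  Let $X_{-k}$ collect all the variables except $X_k$.

\begin{definition}
  The family is \emph{connected} if every pair $(X_k,X_{-k})$ is
  connected.  It is \emph{reduced} if, for every $k$, the functions
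  $\E[g\mid X_k]$ with $g\in L^2(\sigma(X_{-k}))$ generate
  $\sigma(X_k)$.
\end{definition}

\begin{theorem}\label{many}
  Let $F=(X_1,\dots,X_d)$ be reduced and connected, and suppose that
  $P_{X_1,\dots,X_d}\ll P_{X_1}\times\dots\times P_{X_d}$.  Then
  \begin{enumerate}
    \item any two splittings of $F$ satisfy the conclusion of
      Theorem~\ref{refine}, with Gaussian families $G_1,\dots,G_4$,
    \item $F$ has a prime factorization, and every factorization is
      obtained from one by grouping,
    \item all prime factorizations have the same non-Gaussian members,
      and the same product of Gaussian members.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Each pair $(X_k,X_{-k})$ has a density w.r.t.\ a product measure,
  and hence a joint density.  A splitting of $F$ induces a splitting
  of each of these pairs.

  \textbf{Statement 1.}  For two splittings of $F$, the
  $\sigma$-algebras $\cZ,\cZ_1,\dots,\cZ_4$, and therefore $M$, are the
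  same for all $d$ pairs.  Lemma~\ref{generate} assumes minimality of
  the first variable only, so it applies to $(X_k,X_{-k})$.  It shows
  that $\sigma(X_k)$ is generated by the $k$th coordinates of the four
  $F_{ij}$ and by $M_k:=M\cap L^2(\sigma(X_k))$.  Let $G_l$ be the
  family generated by $\Pi_lM_1,\dots,\Pi_lM_d$.  Lemma~\ref{normal}
  gives Gaussianity and independence, and \eqref{eq:meet} gives the
  four formulas.  If $G_1$ is trivial, then $\Pi_1=0$ on each $M_k$,
  which forces $M_k=0$ as in the proof of Theorem~\ref{refine}.

  \textbf{Statement 2.}  Let $Q_k$ be the measure of Lemma~\ref{root}
  for $(X_k,X_{-k})$.  For a factor $H$ of $F$, compute $\rho_k(H)$,
  $h_k(H)$ and $W_{k,\epsilon}(H)$ from the induced factor of this pair
  under $Q_k$.  Put
  \[
  \rho(H):=\max_k\rho_k(H),\qquad h(H):=\prod_kh_k(H).
  \]
  These obey the same rules for products as before.  The spaces
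  $W_{k,\epsilon}(H)$ generate the $k$th $\sigma$-algebra of $H$, so a
  nontrivial factor has $\rho(H)>0$ and $h(H)>1$.  The proof of
  \eqref{eq:limit}, applied to the first coordinate of each pair
  $(X_k,X_{-k})$, proves \eqref{eq:limit} for families.  If
  $\rho(H_n)=r>0$ for all $n$, then some fixed $k$ has
  $\rho_k(H_n)=r$ for all $n$, and $W_{k,r}$ shows that
  $\rho(H_\infty)=r$.  These are all the facts used to extract a prime
  factor and to exhaust $F$ in the proof of Theorem~\ref{main}.

  \textbf{Statement 3.}  The proof that a non-Gaussian prime factor
  occurs in every prime factorization used only the conclusion of
  Theorem~\ref{refine}.  So did the proof that complements are unique.
  Both therefore hold by statement~1.  The product of the Gaussian
  members is the complement of the product of the others.
\end{proof}

It is not enough in Theorem~\ref{many} that the variables be connected
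two at a time.  If $X_1$ and $X_2$ are independent and uniform on
$\mathbb{Z}_2^2$ and $X_3=X_1+X_2$, then each of the three nonzero
linear functionals on $\mathbb{Z}_2^2$ defines a prime factor, and any
two of these form a splitting.

\begin{thebibliography}{99}

\bibitem[Comon(1994)]{comon1994}
P.~Comon. Independent component analysis, a new concept?
\emph{Signal Processing}, 36:287--314, 1994.

\bibitem[Courtade(2024)]{courtade2024}
T.~A. Courtade. Rigid characterizations of probability measures
through independence, with applications. arXiv:2403.06615, 2024.

\bibitem[Darmois(1953)]{darmois1953}
G.~Darmois. Analyse g\'en\'erale des liaisons stochastiques.
\emph{Rev. Inst. Internat. Statist.}, 21:2--8, 1953.

\bibitem[Evans and Molchanov(2017)]{evans2017}
S.~N. Evans and I.~Molchanov. The semigroup of metric measure spaces
and its infinitely divisible probability measures.
\emph{Trans. Amer. Math. Soc.}, 369:1797--1834, 2017.

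\bibitem[Gresele et~al.(2019)]{gresele2019}
L.~Gresele, P.~K. Rubenstein, A.~Mehrjou, F.~Locatello, and
B.~Sch\"olkopf. The incomplete Rosetta Stone problem: identifiability
results for multi-view nonlinear ICA. In \emph{Proc. UAI}, 2019.

\bibitem[Gutch and Theis(2012)]{gutch2012}
H.~W. Gutch and F.~J. Theis. Uniqueness of linear factorizations into
independent subspaces. \emph{J. Multivariate Anal.}, 112:48--62, 2012.

\bibitem[H\"alv\"a et~al.(2021)]{halva2021}
H.~H\"alv\"a, S.~Le~Corff, L.~Leh\'ericy, J.~So, Y.~Zhu, E.~Gassiat,
and A.~Hyv\"arinen. Disentangling identifiable features from noisy
data with structured nonlinear ICA. In \emph{Proc. NeurIPS}, 2021.

\bibitem[Hyv\"arinen and Morioka(2017)]{hyvarinen2017}
A.~Hyv\"arinen and H.~Morioka. Nonlinear ICA of temporally dependent
stationary sources. In \emph{Proc. AISTATS}, 2017.

\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999}
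A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component
analysis: existence and uniqueness results.
\emph{Neural Networks}, 12:429--439, 1999.

\bibitem[Kujala(2011)]{kujala2011}
J.~V. Kujala. A remark on the assumptions of Bayes' theorem.
arXiv:1103.6136, 2011.

\bibitem[Lapidoth and Pfister(2019)]{lapidoth2019}
A.~Lapidoth and C.~Pfister. Two measures of dependence.
\emph{Entropy}, 21:778, 2019.

\bibitem[McKenzie(1971)]{mckenzie1971}
R.~McKenzie. Cardinal multiplication of structures with a reflexive
relation. \emph{Fund. Math.}, 70:59--101, 1971.

\bibitem[Nakayama and Hashimoto(1950)]{nakayama1950}
T.~Nakayama and J.~Hashimoto. On a problem of G.~Birkhoff.
\emph{Proc. Amer. Math. Soc.}, 1:141--142, 1950.

\bibitem[Schell and Oberhauser(2023)]{schell2023}
A.~Schell and H.~Oberhauser. Nonlinear independent component analysis
for discrete-time and continuous-time signals.
\emph{Ann. Statist.}, 51, 2023. arXiv:2102.02876.

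\bibitem[Skitovich(1953)]{skitovich1953}
V.~P. Skitovich. On a property of the normal distribution.
\emph{Dokl. Akad. Nauk SSSR}, 89:217--219, 1953.

\bibitem[Sprekeler et~al.(2014)]{sprekeler2014}
H.~Sprekeler, T.~Zito, and L.~Wiskott. An extension of slow feature
analysis for nonlinear blind source separation.
\emph{J. Mach. Learn. Res.}, 15:921--947, 2014.

\bibitem[Tsirelson(2014)]{tsirelson2014}
B.~Tsirelson. Noise as a Boolean algebra of $\sigma$-fields.
\emph{Ann. Probab.}, 42:311--353, 2014.

\bibitem[Witsenhausen(1975)]{witsenhausen1975}
H.~S. Witsenhausen. On sequences of pairs of dependent random
variables. \emph{SIAM J. Appl. Math.}, 28:100--113, 1975.

\end{thebibliography}

\end{document}
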